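# A Short Proof of the Pointwise Risk Bound for the Density of Regression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short proof of Plancade's bound for the pointwise quadratic risk of her model selection estimator of the regression error density. The estimator and its tuning constants are unchanged. The penalty is a Lipschitz function of the estimated supremum of the density, so underestimating this supremum costs a single additive term. This gives an oracle inequality valid for every bounded density, and the bound for the errors follows by conditioning. The proof needs no exceptional event, no Talagrand inequality and no moment of the errors. We also show that one coefficient in the published statement has to be corrected.

Key words: density estimation, regression error, pointwise model selection, oracle inequality.

2020 Mathematics Subject Classification: 62G07, 62G08.

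## 1. INTRODUCTION

Let $(X_i,Y_i)$ be i.i.d. observations from the regression model

$$Y_i=b(X_i)+\epsilon_i, \tag{1}$$

in which the errors are centered, independent of the design, and have density $f$. We are interested in the value of $f$ at a point $x_0$. Since the errors are hidden, one works with the residuals of an estimator $\widehat b$ of $b$. Efromovich [4] studied this approach for the integrated risk. Plancade [10] treated the pointwise risk, with a selection rule that goes back to Lepski [9] and Laurent *et al.* [8]. Her main result, Theorem 4.1 of [10], states that for $f$ of regularity $\beta$ the risk is at most of order

$$(n/\log n)^{-2\beta/(2\beta+1)}+\mathbb E\big[\|\widehat b-b\|_{f_X}^2\big].$$

The proof in [10] is the only one we know of. It has three parts. First, the selection rule is analyzed by comparing an empirical criterion with a theoretical one. Next, the estimated supremum of the density, which enters the penalty, is shown to be within a factor 2 of its target outside two exceptional events, by the inequalities of Bernstein and Talagrand. This requires the target not to be too small. For the residuals the target is random, so the last part introduces three more exceptional events and controls them through the variance of the errors.

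Later work shortens the first part. Goldenshluger and Lepski [5] analyze such rules by a deterministic comparison, and Johannes and Schenk [7, Lemma 3.2] do so for a criterion of the present form. Our Claim 1 and the splitting of the square in Claim 3 are versions of their argument. That argument leaves the random penalty to be dealt with. In [7], as in the recent paper of Bertin and Klutchnikoff [1], the risk is again split along an exceptional event.

The present paper dispenses with the second and third parts. One deterministic inequality, (12) below, reduces the role of the estimated supremum to two first moments. Both are bounded in a few lines, however small the true supremum is. The closest precedent we know is Goldenshluger and Lepski [6, Theorem 1], where the errors of empirical thresholds, one for each bandwidth, are also collected in an additive remainder. Our only deviation bound is the classical Chernoff computation behind Bernstein's inequality (see Boucheron *et al.* [2]), which we prove in the form needed. No result of [10] is used.

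Section 2 fixes the notation. Section 3 states the oracle inequality, and Section 4 states the bound for the error density and compares it with the published one. Sections 5 and 6 contain the whole proof. Section 7 proves the complements used in the comparison with [10].

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

Let $I\subset\mathbb R$ be an interval containing $x_0$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms on $I$, and $\|t\|_{f_X}^2=\int t^2f_X$, where $f_X$ is the density of $X_1$. For $n\ge3$ and $\beta>0$, put

$$q=\frac n{\log n},\qquad \alpha=\frac1{2\beta+1},\qquad r_n=q^{-2\beta\alpha}=q^{\alpha-1}.$$

### 2.2. Spaces of Functions

The Hölder class $\mathcal H(\beta,L)$ consists of the $h\in L^2(\mathbb R)$ such that $|h^{(r)}(x)-h^{(r)}(y)|\le L|x-y|^{\beta-r}$ for all $x,y$, with $r$ the largest integer less than $\beta$. The Sobolev class $W(\beta+1/2,L)$ consists of the continuous $h\in L^2(\mathbb R)$ whose Fourier transform $h^*$ satisfies $\int|h^*(u)|^2|u|^{2\beta+1}du\le2\pi L^2$. We only use the fact that both classes are invariant under translation.

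### 2.3. Collections of Models

Fix $K>0$. A *model of size $D$* is the closed span of a finite or countable orthonormal family $(\chi_\lambda)$ of $L^2(I)$, extended by zero outside $I$, such that

$$\Big\|\sum_\lambda\chi_\lambda^2\Big\|_\infty\le K^2D. \tag{2}$$

Its kernel is $k(x,y)=\sum_\lambda\chi_\lambda(x)\chi_\lambda(y)$. By the Cauchy–Schwarz inequality and orthonormality,

$$|k(x,y)|\le K^2D,\qquad \|k(x,\cdot)\|^2\le K^2D. \tag{3}$$

$\mathbf{H_{mod}}$: The models $S_1,\dots,S_N$ are spanned by increasing subfamilies of one orthonormal family, and have integer sizes $1\le D_1\le\dots\le D_N\le n$. An auxiliary model $S_0$ has a continuous basis and size $D_0=p_0$.

To derive rates, we also need the sizes to be spread out.

$\mathbf{H_{grid}}$: For some $M\ge1$, and every $a\in\,]0,1[$ with $Mq^a\le D_N$, one of $D_1,\dots,D_N$ lies in $[q^a,Mq^a]$.

Let $k_m$ be the kernel of $S_m$, and $h_m(x)=\int k_m(x,y)h(y)\,dy$ the projection of $h$ on $S_m$. We set

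$$d_m=\frac{K^2D_m}n,\qquad \ell_m=\log(1+D_m),\qquad w_m=\ell_md_m.$$

## 3. DENSITY ESTIMATION BY POINTWISE MODEL SELECTION

### 3.1. Framework and Assumptions

Let $V_1,\dots,V_{2n}$ be i.i.d. with a density $g$ such that $\nu=\|g\|_\infty<+\infty$. We assume:

$\mathbf{H_{bias}}(\beta)$: $\|g-g_m\|_\infty\le C_0D_m^{-\beta}$ for $m=0,\dots,N$.

### 3.2. Construction of the Adaptive Estimator

Define

$$\widehat g_m=\frac1n\sum_{i=1}^nk_m(\cdot,V_i)\quad(1\le m\le N),\qquad \widehat g_0=\frac1n\sum_{i=n+1}^{2n}k_0(\cdot,V_i),\qquad \widehat\nu=\|\widehat g_0\|_\infty.$$

For $v\ge0$, let $H_m(v)=\frac{45}2w_m\max(v,9w_m)$. Given $A\ge1$, the index $\widehat m$ minimizes over $\{1,\dots,N\}$ the criterion

$$\widehat{\mathrm{Crit}}(m)=\max_{m\le j\le N}\big[(\widehat g_j-\widehat g_m)^2(x_0)-H_j(\widehat\nu)\big]_++AH_m(\widehat\nu). \tag{4}$$

The quantity $H_m(\widehat\nu)$ is written $K^2x_m\widehat\nu_nD_m/n$ in [10], so $\widehat g_{\widehat m}$ is exactly the estimator considered there.

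### 3.3. Results

Put

$$\bar\nu=\nu+C_0p_0^{-\beta}+\frac{K^2p_0}{\sqrt n},\qquad \rho=\Big(C_0p_0^{-\beta}-\frac\nu6\Big)_++3d_0\exp\Big(-\frac{\nu}{23d_0}\Big),$$

$$\theta_2=20K^2(\nu+16K^2)\sum_{j=1}^N(1+D_j)^{-5/4}.$$

**Theorem 3.1.** *Under $H_{\rm mod}$ and $H_{\rm bias}(\beta)$, for every $m\in\{1,\dots,N\}$,*

$$\mathbb E[(\widehat g_{\widehat m}-g)^2(x_0)]\le39C_0^2D_m^{-2\beta}+3\nu d_m+\frac{135}2\big[Aw_m(\bar\nu+9w_m)+w_N\rho\big]+\frac{\theta_2}{2n}. \tag{5}$$

**Comment 1.** No condition ties $n$ to $\nu$. Moreover $\rho\le C_0p_0^{-\beta}+3d_0$, and after this substitution the right-hand side of (5) is nondecreasing in $\nu$. The theorem can therefore be applied to a random density for which only an upper bound is known.

**Corollary 3.1.** *Assume in addition $H_{\rm grid}$, $Mq^\alpha\le D_N$, $1+Mq\le n$, and*

$$C_0p_0^{-\beta}\le\nu/6,\qquad K^2p_0/\sqrt n\le\nu/12,\qquad K^2Mr_n\le\nu/18.$$

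*Then*

$$\mathbb E[(\widehat g_{\widehat m}-g)^2(x_0)]\le(39C_0^2+122A\nu K^2M)r_n+\frac{\theta_2}{2n}+4\nu K^2D_N\exp\Big(-\frac{n\nu}{23K^2p_0}\Big).$$

This contains the density estimation theorem of [10] (Theorem 3.1 there), whose leading constant is to be read with the factor $M+1$ that it carries in [10, (25)].

## 4. ERROR DENSITY ESTIMATION

### 4.1. Framework and Definition of the Estimator

We observe $3n$ pairs from (1). Let $\widehat b$ be any estimator computed from $Z^-=(X_i,Y_i)_{-n\le i\le-1}$. The estimator $\widehat f^-_{\widehat m}$ is obtained by running the procedure of Section 3.2 on the residuals $\widehat\epsilon_i=Y_i-\widehat b(X_i)$, $1\le i\le2n$. We assume:

$\mathbf{H_{error}}$: On $\mathbb R$, the density $f$ has supremum $\nu<+\infty$ and Lipschitz constant $\mathrm{Lip}(f)$.

$\mathbf{H_{bias-error}}(\beta)$: For $\mathcal F=\mathcal H(\beta,L)$ or $\mathcal F=W(\beta+1/2,L)$, we have $f\in\mathcal F$, and $\|h-h_m\|_\infty\le C_0D_m^{-\beta}$ for all $h\in\mathcal F$ and $m=0,\dots,N$.

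### 4.2. Result

**Theorem 4.1.** *Assume $H_{\rm mod}$, $H_{\rm grid}$, $H_{\rm error}$ and $H_{\rm bias-error}(\beta)$, with $\beta\ge\beta'>3/4$. Put $\alpha'=1/(2\beta'+1)$ and suppose that*

$$q^{\alpha'}\le D_N\le Mq^{\alpha'},\qquad q^\gamma\le p_0\le Mq^\gamma,\qquad \frac1{\beta'(2\beta'+1)}\le\gamma\le\frac12.$$

*Then, whenever $1+Mn/\log n\le n$,*

$$\mathbb E[(\widehat f^-_{\widehat m}-f)^2(x_0)]\le\kappa_n\Big(\frac n{\log n}\Big)^{-\frac{2\beta}{2\beta+1}}+2\,\mathrm{Lip}(f)^2\,\mathbb E\big[\|\widehat b-b\|_{f_X}^2\big]+\frac{\theta_2}n, \tag{6}$$

*where*

$$\kappa_n=78C_0^2+141AK^2M(\nu+\eta_n),\qquad \eta_n=2C_0q^{-\alpha}+\frac{4K^2p_0}{\sqrt n}+9K^2Mr_n.$$

*The sequence $\eta_n$ is bounded by $2C_0+13K^2M$ and tends to $0$. As soon as $\eta_n\le3\nu$,*

$$\kappa_n\le\theta_1':=(31C_0^2+675A\nu K^2)(M+1).$$

In particular, the estimator has rate $r_n$ when $\mathbb E\|\widehat b-b\|^2_{f_X}=O(r_n)$ and $\theta_2$ is bounded, as it is for distinct sizes.

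### 4.3. Comparison with the Published Statement

The constants $\theta_1'$ and $\theta_2$ are those of [10, (24)]. The exponential remainder of that inequality has disappeared, and we do not need $\mathbb E[\epsilon_1^2]<+\infty$. Three other differences should be noted.

**The coefficient of the regression risk.** It is printed in [10] as $\mathrm{Lip}(f)^2+o(1)$. The factor 2 of the decomposition [10, (22)] was lost there, so the argument of [10] leads to twice the printed bound. In (6) only the term in $\mathrm{Lip}(f)^2$ is doubled. Some correction is unavoidable.

**Proposition 4.1.** *Inequality (24) of [10] is false as printed. More generally, under the assumptions of Theorem 4.1, no bound $O(r_n)+(\mathrm{Lip}(f)^2+o(1))\,\mathbb E\|\widehat b-b\|^2_{f_X}$ holds uniformly in $\widehat b$.*

On the other hand, for any $\tau>0$ our proof gives the coefficient $(1+\tau)\mathrm{Lip}(f)^2$, with the other two terms of (6) multiplied by $(1+1/\tau)/2$.

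**The sample size.** Inequality (6) holds for all admissible $n$ with a bounded constant, but we obtain the numerical value $\theta_1'$ only from an explicit rank on. Although the statement in [10] does not mention it, its proof also holds only from some rank $n_0$ on (see Section 7.2 there).

**The range of $\gamma$.** The estimator is defined in [10, Section 4.2] for $\gamma<1/2$, and [10, (52)] relies on this. Theorem 4.1 covers all such $\gamma$ allowed in [10]. When $\beta'<1$, however, the interval printed in the theorem of [10] extends beyond $1/2$, while staying below $4/7$. For the sine-cardinal and compactly supported wavelet models used in [10], these values are covered too, because their kernels satisfy the following condition.

**Proposition 4.2.** *If $|k_0(x,y)|\le cp_0/(1+p_0|x-y|)$ for a constant $c$, then (6) also holds for $1/2<\gamma\le4/7$, with another sequence $\eta_n\to0$.*

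**Comment 2.** We have stated the assumptions in the form in which [10] uses them.

(1) The bound (2) for $S_0$, and $H_{\rm error}$ on the whole line, are used in Sections 6.2, 7.1 and 8.1 of [10].

(2) The exponent in $\theta_2$ is printed as $+5/4$. We prove the stronger bound with $-5/4$, which is the one intended, see [10, (39)].

(3) Assumption $H_{\rm grid}$ is condition (8) of [10] as applied in [10, (45)]. Its printed form has $Mn^a\le D_N$ in place of $Mq^a\le D_N$. With that form, Theorem 4.1 is unchanged if $\beta=\beta'$ or $Mn^\alpha\le q^{\alpha'}$. For the finitely many other $n$, take $m=N$ in Section 6 and replace $M$ by $Mq^{\alpha'-\alpha}$ in $\kappa_n$ and $\eta_n$.

## 5. PROOF OF THEOREM 3.1

Fix $m\in\{1,\dots,N\}$. We establish three claims.

**Claim 1.** $(\widehat g_{\widehat m}-\widehat g_m)^2(x_0)\le2\,\widehat{\mathrm{Crit}}(m)$.

**Claim 2.** $\mathbb E[\widehat\nu]\le\bar\nu$ *and* $\mathbb E[(\nu/2-\widehat\nu)_+]\le\rho$.

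**Claim 3.** $\displaystyle\mathbb E[\widehat{\mathrm{Crit}}(m)]\le12C_0^2D_m^{-2\beta}+\frac{45}2\big[Aw_m(\bar\nu+9w_m)+w_N\rho\big]+\frac{\theta_2}{6n}$.

The last two rest on the same elementary bound.

**Lemma 5.1.** *Let $k$ be the kernel of a model of size $D$, let $d=K^2D/n$ and $x\in I$, and put $T=\frac1n\sum_{i=1}^n\big(k(x,V_i)-\mathbb E[k(x,V_i)]\big)$. Then $\mathbb E[T^2]\le\nu d$ and, for $t\ge0$, $u\ge2d$ and $s\in\{1,2\}$,*

$$\mathbb E[(\pm T-t)_+^s]\le u^s\exp\Big(\frac{3\nu d}{5u^2}-\frac tu\Big). \tag{7}$$

The theorem follows at once. The inequality $(y+z)^2\le\frac32y^2+3z^2$, Claim 1 and the variance bound of Lemma 5.1 give

$$\mathbb E[(\widehat g_{\widehat m}-g)^2(x_0)]\le3\,\mathbb E[\widehat{\mathrm{Crit}}(m)]+3\big(C_0^2D_m^{-2\beta}+\nu d_m\big),$$

and Claim 3 turns this into (5). □

*Proof of Lemma 5.1.* By (3), $|k(x,V_1)|\le nd$ and $\mathbb E[k(x,V_1)^2]\le\nu nd$. This gives the variance bound. The variable $U=\pm k(x,V_1)/(nu)$ satisfies $|U|\le1/2$. Since $l!\ge2\cdot3^{l-2}$ for $l\ge2$, the exponential series gives $e^U\le1+U+\frac35U^2$. Hence

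$$\mathbb E[e^{\pm T/u}]=\big(e^{-\mathbb E[U]}\,\mathbb E[e^U]\big)^n\le\exp\Big(\frac{3n}5\mathbb E[U^2]\Big)\le\exp\Big(\frac{3\nu d}{5u^2}\Big).$$

Now apply $z_+^s\le e^z$ to $z=(\pm T-t)/u$. □

*Proof of Claim 1.* As $A\ge1$, definition (4) shows that for $l\le j$,

$$(\widehat g_j-\widehat g_l)^2(x_0)\le\widehat{\mathrm{Crit}}(l)+H_j(\widehat\nu)\le\widehat{\mathrm{Crit}}(l)+\widehat{\mathrm{Crit}}(j).$$

Take $\{l,j\}=\{m,\widehat m\}$ and use the minimality of $\widehat m$. □

*Proof of Claim 2.* Write $T=\widehat g_0-g_0=\sum_\lambda a_\lambda\xi_\lambda$ in the basis $(\xi_\lambda)$ of $S_0$. Each $a_\lambda$ is a centered empirical mean, so $\mathbb E[a_\lambda^2]\le\mathbb E[\xi_\lambda^2(V_1)]/n$. By the Cauchy–Schwarz inequality and two uses of (2),

$$\mathbb E[\|T\|_\infty^2]\le K^2p_0\sum_\lambda\mathbb E[a_\lambda^2]\le\frac{K^4p_0^2}n. \tag{8}$$

Since $\widehat\nu\le\nu+C_0p_0^{-\beta}+\|T\|_\infty$, the first bound follows.

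For any $x\in I$ we have $\widehat\nu\ge g(x)-C_0p_0^{-\beta}+T(x)$, and therefore

$$\Big(\frac\nu2-\widehat\nu\Big)_+\le\big(\nu-g(x)\big)+\Big(C_0p_0^{-\beta}-\frac\nu6\Big)_++\Big(-T(x)-\frac\nu3\Big)_+.$$

By (7) with $s=1$ and $u=3d_0$, the last term has expectation at most $3d_0\exp(-2\nu/(45d_0))$. Letting $g(x)$ tend to $\nu$ gives the second bound. □

*Proof of Claim 3.* For $j>m$, define

$$T_j=(\widehat g_j-\widehat g_m)(x_0)-(g_j-g_m)(x_0),\qquad t_j=\sqrt{H_j(\nu/2)/2},\qquad R_j=(|T_j|-t_j)_+.$$

By nestedness, $k_j-k_m$ is the kernel of a model of size $D_j$, so Lemma 5.1 applies to $T_j$ with $d=d_j$. The definition of $H_j$ gives $t_j\ge10w_j$ and $t_j^2\ge\frac{45}8\nu w_j$. Thus $u_j=t_j/(5\ell_j)$ satisfies

$$u_j\ge2d_j,\qquad \frac{3\nu d_j}{5u_j^2}-\frac{t_j}{u_j}\le\frac83\ell_j-5\ell_j=-\frac73\ell_j. \tag{9}$$

Also, since $\ell_j\ge D_j/(1+D_j)$ and $D_j\le n$,

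$$u_j^2=\frac9{40}\max\Big(\frac{\nu d_j}{\ell_j},18d_j^2\Big)\le\frac{9K^2(\nu+18K^2)}{40n}(1+D_j).$$

Using (7) with $s=2$ and both signs, we obtain

$$\sum_{j>m}\mathbb E[R_j^2]\le\frac{9K^2(\nu+18K^2)}{20n}\sum_{j>m}(1+D_j)^{-4/3}\le\frac{\theta_2}{36n}. \tag{10}$$

By $H_{\rm bias}(\beta)$, $|(\widehat g_j-\widehat g_m)(x_0)|\le t_j+2C_0D_m^{-\beta}+R_j$. As $\frac12+\frac13+\frac16=1$, the Cauchy–Schwarz inequality yields

$$(\widehat g_j-\widehat g_m)^2(x_0)\le H_j(\nu/2)+12C_0^2D_m^{-2\beta}+6R_j^2. \tag{11}$$

Each $H_j$ is nondecreasing with slope at most $\frac{45}2w_N$. So, whatever the value of $\widehat\nu$,

$$H_j(\nu/2)-H_j(\widehat\nu)\le\frac{45}2w_N\Big(\frac\nu2-\widehat\nu\Big)_+. \tag{12}$$

Inserting (11) and (12) in (4) gives

$$\widehat{\mathrm{Crit}}(m)\le12C_0^2D_m^{-2\beta}+\frac{45}2\Big[Aw_m(\widehat\nu+9w_m)+w_N\Big(\frac\nu2-\widehat\nu\Big)_+\Big]+6\sum_{j>m}R_j^2.$$

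Take expectations and apply Claim 2 and (10). □

## 6. PROOF OF THEOREM 4.1

Condition on $Z^-$, and let $\pi$ be the conditional law of $(b-\widehat b)(X_1)$. The residuals are then i.i.d. with density

$$f^-=\int f(\cdot-s)\,\pi(ds).$$

Every translate of $f$ is bounded by $\nu$ and belongs to $\mathcal F$, hence satisfies $H_{\rm bias}(\beta)$. The kernels are bounded, so projection commutes with the integral by Fubini's theorem. Thus $f^-$ is also bounded by $\nu$ and satisfies $H_{\rm bias}(\beta)$. By Jensen's inequality,

$$(f^--f)^2(x_0)\le\mathrm{Lip}(f)^2\int s^2\,\pi(ds)=\mathrm{Lip}(f)^2\|\widehat b-b\|_{f_X}^2. \tag{13}$$

Choose $m$ with $q^\alpha\le D_m\le Mq^\alpha$. It exists by $H_{\rm grid}$ if $Mq^\alpha\le D_N$, and otherwise $m=N$ works. Since $1+D_N\le1+Mq\le n$, we have $\ell_m\le\ell_N\le\log n$, so

$$D_m^{-2\beta}\le r_n,\qquad \max(d_m,w_m)\le K^2Mr_n,\qquad w_N\le K^2Mr_n\,q^{\alpha'-\alpha}. \tag{14}$$

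Moreover $p_0^{-\beta}\le q^{-\alpha'}\le q^{-\alpha}$ and $q^{\alpha'-\alpha}\le\sqrt n$, whence

$$\bar\nu+9w_m+q^{\alpha'-\alpha}\big(C_0p_0^{-\beta}+3d_0\big)\le\nu+\eta_n. \tag{15}$$

Apply Theorem 3.1 to $g=f^-$, replacing $\|f^-\|_\infty$ by $\nu$ as Comment 1 allows. With (14) and (15), this gives

$$\mathbb E\big[(\widehat f^-_{\widehat m}-f^-)^2(x_0)\mid Z^-\big]\le\frac12\Big(\kappa_nr_n+\frac{\theta_2}n\Big). \tag{16}$$

Inequality (6) follows from (13), (16) and $(y+z)^2\le(1+\tau)y^2+(1+1/\tau)z^2$ with $\tau=1$.

The assertions on $\eta_n$ follow from $p_0/\sqrt n\le M/\sqrt{\log n}$. Finally, $M\ge2$: otherwise, as $D_N\ge2$, Assumption $H_{\rm grid}$ with $a$ small would give an integer in $]1,2[$. So $78\le31(M+1)$, and $\eta_n\le3\nu$ implies $\kappa_n\le78C_0^2+564A\nu K^2M\le\theta_1'$. □

## 7. ADDITIONAL PROOFS

Theorems 3.1 and 4.1 do not depend on this section.

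### 7.1. Proof of Corollary 3.1

Take $m$ with $q^\alpha\le D_m\le Mq^\alpha$. The first two bounds of (14) hold, and $\bar\nu+9w_m\le7\nu/4$. The first term of $\rho$ vanishes and $d_0\le\nu/(12\sqrt n)$, so

$$\frac{135}2w_N\rho\le\frac{17\log(1+n)}{n^{3/2}}\,\nu K^2D_N\exp\Big(-\frac\nu{23d_0}\Big).$$

The condition $1+Mq\le n$ forces $n\ge4$, and then $17\log(1+n)/n^{3/2}\le4$. It remains to substitute in (5). □

### 7.2. Proof of Proposition 4.1

Take $I=\mathbb R$, $x_0=0$, $f(x)=(1-|x|)_+$, $\mathcal F=\mathcal H(1,1)$, $\beta=\beta'=1$, $M=2$ and $\gamma=9/20$. For $1\le m\le N$, let $S_m$ be the Haar model of step functions on the intervals $[l2^{-m},(l+1)2^{-m}[$, with $D_m=2^m$ and $q^{1/3}\le D_N\le2q^{1/3}$. Let $S_0$ be generated, at a dyadic resolution $p_0\in[q^\gamma,2q^\gamma]$, by a continuous compactly supported orthonormal scaling function (see Daubechies [3]). Each kernel $k_m$ reproduces constants and vanishes unless $|x-y|=O(1/D_m)$. Hence all the assumptions hold, with absolute constants $K$ and $C_0$.

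Let $b=0$, and let $\widehat b$ be a constant $\delta\in\,]0,1/2]$. Then $\mathrm{Lip}(f)^2\|\widehat b-b\|^2_{f_X}=\delta^2$, and

$$f(0)-\widehat f^-_m(0)=\delta+\frac1{2D_m}-T_m,$$

where $T_m$ is centered with variance at most $d_m$. Uniformly in $\delta$,

$$\mathbb E|T_{\widehat m}|\le\Big(\sum_{m=1}^Nd_m\Big)^{1/2}\le\frac{2Kq^{-1/3}}{\sqrt{\log n}},\qquad \frac1{2D_{\widehat m}}\ge\frac{q^{-1/3}}4.$$

By Jensen's inequality, the risk is at least $\delta^2+\delta q^{-1/3}/3$ for large $n$. Since $r_n=q^{-2/3}$, the choice $\delta=Bq^{-1/3}$ with $B$ a large constant proves the second assertion.

For the first, take $\delta=q^{-1/6}$, so that the risk is at least $\delta^2+q^{-1/2}/3$. In [10, (24)], the coefficient $\mathcal C_n$ is $1+O(q^{-7/30}\log n)$. The remainder $\mathcal R_n$ is $O(q^{-7/12})$, with either sign of the exponent in $\theta_2$. The printed bound is therefore $\delta^2+o(q^{-1/2})$, which is smaller than the risk for large $n$. □

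### 7.3. Proof of Proposition 4.2

The term $p_0/\sqrt n$ of $\eta_n$ has two sources. One is $3q^{\alpha'-\alpha}d_0$ in (15), which tends to $0$ because $\alpha'+\gamma<2/5+4/7<1$. The other is the bound (8) for $T=\widehat g_0-g_0$, which we improve as follows.

Since $T(x)=\int k_0(x,y)T(y)\,dy$, Hölder's inequality and the assumption on $k_0$ give $\|T\|_\infty^4\le216c^4p_0\int T^4$. Expanding the fourth moment of a centered empirical mean and using (3),

$$\mathbb E[T(x)^4]\le(3\nu d_0+4d_0^2)\,\frac{\mathbb E[k_0(x,V_1)^2]}n,\qquad \int\frac{\mathbb E[k_0(x,V_1)^2]}n\,dx\le d_0.$$

Thus $\mathbb E[\|T\|_\infty^4]=O(p_0^3/n^2)=o(1)$, uniformly over densities bounded by $\nu$. The rest of the proof of (6) is unchanged. □
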